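# A Sharp Computational Threshold for Cooperative Multi-Agent Control under Global Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fleets of $N$ agents with decoupled dynamics and a terminal optimal transport cost, in finite models given by explicit tables. The separation principle of Pezzetti et al. controls such a fleet through single-agent problems and an assignment problem, and leaves a gap to the optimum. We prove that under *global noise*, where all agents receive the same random draw, this gap is in the worst case the price of efficient computation.

First, for every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish a fleet that can fill every target with probability one from a fleet that can fill at most an $\varepsilon$ fraction in expectation. This holds with two actions and one fair coin per step, and even for a continuum of agents, where the problem is convex. Second, we give a reduction that turns any separation gap under global noise into a hardness gap, losing an arbitrarily small fixed fraction of the terminal cost range. Third, we obtain a sharp threshold. With exact single-agent values, the separation policy has regret at most $\sqrt{2V\ln N}$ per agent, where $V$ sums the squared one-step fluctuations of those values. No polynomial-time algorithm guarantees $(1-\varepsilon)\sqrt{2V\ln N}$ unless PSPACE = BPP, and polynomial-size policies with this guarantee do not exist unless PSPACE = MA.

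## 1 Introduction

Consider delivery drones that must reach a set of landing sites while flying through the same wind. Any drone may serve any site, and the drones do not interact. Each can be planned for easily, but a gust moves all of them at once, so its effect does not average out over a large fleet.

Pezzetti, Lanzetti, Terpin, Dörfler, and Ramponi [1] address such problems through a separation principle. Their method, SALT, learns the cost for one agent to reach one target and assigns the targets by optimal transport. For deterministic dynamics this is optimal [2]. With noise, it yields an upper bound that need not be tight. Could a better decomposition, or a more powerful multi-agent reinforcement learning (MARL) algorithm, recover the loss efficiently?

There are reasons to expect so. A continuum of agents with independent noise is described by a linear program of polynomial size. With global noise, the continuum is a mean-field Markov decision process with common noise [3, 4], and the problem remains convex. Recent gradient methods reach a fixed normalized accuracy in several convex multistage problems without enumerating the scenarios [5, 6].

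Earlier lower bounds do not settle the question. Hardness results for games against nature, restless bandits, and online matching [7–10] concern discrete decisions, whereas a continuum can split its mass among decisions. For stochastic linear programs, [11, 12] prove #P-hardness at high accuracy, and [11] proves PSPACE-hardness when decisions affect the noise distribution. Our question concerns constant accuracy, exogenous noise, and a convex cost with values in $[0,1]$.

In this work, we show that the loss cannot be recovered efficiently in general. We build a fleet that verifies an interactive proof, with the noise supplying the challenges. We use the sum-check protocol [13], Shen's proof of Shamir's theorem [14, 15], low-degree extensions over small fields [16], and checksums in the spirit of memory checking [17]. The closest technique is that of Cormode, Thaler, and Yi [18], whose streaming verifier evaluates a low-degree extension at one *secret* point. A fully observed fleet has no secrets. We instead evaluate the extension at every point, with one agent per point, and let the terminal transport cost make the final comparison.

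**Contributions.** All results concern finite models given by explicit tables.

1. Under global noise, we prove that cost $0$ is PSPACE-hard to distinguish from cost at least $1-\varepsilon$, when the largest possible cost is $1$. This holds for finite fleets and for the continuum (Theorem 3.1).
2. We give a general reduction from separation gaps to hardness gaps under global noise (Theorem 3.2).
3. We prove the regret bound $\sqrt{2V\ln N}$ for SALT with exact single-agent values. Under global noise, efficient methods cannot improve this worst-case guarantee, or that of [1], by any constant factor unless PSPACE = BPP (Theorem 3.3 and Corollary 3.4).
4. Under the local noise model of [1], we prove PSPACE-hardness for the continuum at accuracy of order $N^{-2}$ (Proposition 3.5).

**Notation.** We write $[M]=\{1,\dots,M\}$. The optimal transport cost $\mathcal K[c](\mu,\nu)$ is the least expectation of $c$ over couplings of $\mu$ and $\nu$. BPP is bounded-error randomized polynomial time. MA is the class of languages with polynomial-size certificates verifiable in randomized polynomial time.

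## 2 Problem setting

We use the model of [1] with finite state, action, and noise sets $S,A,W$. An *instance* specifies a horizon $T$, dynamics $f_t\colon S\times A\times W\to S$, noise laws $\xi_t(\cdot\mid s,a)$, stage costs $g_t(s,a,w)$, and a terminal cost $g_T(s,z)$. It also lists $N$ initial states and $N$ targets, with empirical distributions $\mu_0$ and $\nu$. We let $Z$ be the set of listed targets.

All data are rational and written out in full, so $N$, $T$, and $|S|$ are at most the input size. Costs may have either sign, since adding constants does not affect regret.

Noise is independent over time. Under **global noise**, $\xi_t$ does not depend on $(s,a)$, and all agents receive one draw $w_t\sim\xi_t$. Under **local noise**, each pair $(s,a)$ has its own independent draw, shared by the agents using that pair. An instance is **binary** if it has global noise, $A=W=\{0,1\}$, fair draws, and zero stage costs.

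### 2.1 Agent-based formulation

Agent $i$ moves according to $s^i_{t+1}=f_t(s^i_t,a^i_t,w^i_t)$. Let $\mu_T$ be the final empirical distribution.

**Problem 1.** Find a joint policy attaining
$$
J^N=\min\ \mathbb E\Big[\frac1N\sum_{i=1}^N\sum_{t<T}g_t(s^i_t,a^i_t,w^i_t)+\mathcal K[g_T](\mu_T,\nu)\Big].
$$

The *regret* of a policy is its expected cost minus $J^N$.

### 2.2 Population-based formulation

A population control chooses, before the draws at time $t$, a distribution $\lambda_t$ on $S\times A$ with state marginal $\mu_t$. The mass at $(s,a)$ then moves to $f_t(s,a,w)$, where $w$ is the draw that applies to this pair.

**Problem 2.** Find a population control minimizing the expected stage cost of the population plus $\mathbb E\,\mathcal K[g_T](\mu_T,\nu)$. Denote the minimum by $J$.

In both problems we let decisions depend on all past noise. By dynamic programming, this gives the same values as the Markov policies of [1]. Every joint policy induces a population control, so $J\le J^N$.

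## 3 Computational optimality of separation

**The separation bound.** The single-agent cost-to-go is defined by $j_T=g_T$ and
$$
j_t(s,z)=\min_a\ \mathbb E_w\big[g_t(s,a,w)+j_{t+1}(f_t(s,a,w),z)\big].
$$
Put $U=\mathcal K[j_0](\mu_0,\nu)$. SALT assigns targets using $j_t$, either once or at every step, and each agent acts optimally for its assigned target. We always run it with the exact $j_t$, which takes polynomial time. By [1, Corollary 3.3 and its proof],
$$
J\le J^N\le J^{\mathrm{SALT}}\le U. \tag{1}
$$

Our first result uses the mismatch cost $g_T(s,z)=\mathbf 1\{s\ne z\}$. With distinct targets, the transport cost is then the fraction of targets left unfilled.

> **Theorem 3.1 (All targets or almost none).** Fix $\varepsilon\in(0,1/2)$. There is a polynomial-time map from quantified Boolean formulas $\Phi$ to binary instances with distinct targets and the mismatch cost such that
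> $$\Phi\text{ true}\ \Longrightarrow\ J^N=0,\qquad\quad \Phi\text{ false}\ \Longrightarrow\ J\ge1-\varepsilon .$$

**Discussion.** Since $0\le J\le J^N$, both problems inherit the gap. Distinguishing the two cases is PSPACE-complete, because a depth-first Bellman recursion computes $J^N$ in polynomial space.

The normalization matters. The terminal cost lies in $[0,1]$ and is convex and $1$-Lipschitz in total variation, so the gap cannot come from magnifying a small error with large penalties. One may also number the states by integers and use the larger cost $|s-z|^p$. Thus, unless P = PSPACE, no polynomial-time algorithm achieves a finite approximation ratio even for Wasserstein costs on the line.

**From gaps to hardness.** Let $\operatorname{osc}(g_T)=\max_{s,z,z'}|g_T(s,z)-g_T(s,z')|$. We measure the effect of noise on a single agent by
$$
\sigma_t=\tfrac12\max\big|j_{t+1}(f_t(s,a,w),z)-j_{t+1}(f_t(s,a,w'),z)\big|,\qquad V=\sum_{t<T}\sigma_t^2 .
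$$
The maximum is over $s,a,z$ and over $w,w'$ in the support of $\xi_t(\cdot\mid s,a)$.

> **Theorem 3.2 (Separation gaps are computational gaps).** Fix $\varepsilon\in(0,1/2)$. Let $\mathcal B$ be any instance with global noise, $M$ agents, and terminal cost $g_T$. From $\mathcal B$ and a quantified Boolean formula $\Phi$, one can construct in polynomial time an instance with global noise, the same $U$, and the same $V$, such that
> $$\Phi\text{ true}\ \Longrightarrow\ J^N\le J^M(\mathcal B),\qquad\quad \Phi\text{ false}\ \Longrightarrow\ J\ge U-\varepsilon\operatorname{osc}(g_T).$$
> It has $N=N_0M$ agents, where $N_0$ is polynomially bounded in $|\Phi|$ and does not depend on $\mathcal B$. It is binary if $\mathcal B$ is binary.

The statement is modeled on Raghavendra's conversion of integrality gaps into hardness [19], although the proof is unrelated. Informally, any gain over the separation bound can be made conditional on proving $\Phi$.

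**A sharp threshold.** Given a metric on $S$, let $L_t$ be the Lipschitz constant of $j_t$ in the state. Let $D_t$ be the largest expected distance between two independent successors of a state-action pair. Define
$$
\Delta=\sqrt{2V\ln N},\qquad \Delta'=\sum_{t<T}L_{t+1}D_t .
$$
The inequality $U-J\le\Delta'$ is [1, Theorem D.4]. Neither bound dominates the other. For bounded one-step fluctuations, $\Delta$ grows at most as the square root of the horizon.

> **Theorem 3.3 (Sharp threshold).**
>
> *Part I: guarantee.* Under global or local noise, $U-J\le\Delta$. In particular, SALT has regret at most $\Delta$.
>
> *Part II: matching hardness.* Fix $\varepsilon\in(0,1/2)$. On binary instances, it is PSPACE-hard to distinguish
> $$J^N\le U-(1-\varepsilon)\Delta\qquad\text{from}\qquad J\ge U-\varepsilon\Delta .$$
> The same holds with $\Delta'$ in place of $\Delta$, for the discrete metric on $S$.

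**From values to policies.** A *controller* is a randomized Boolean circuit mapping the observed history to the joint action. This includes centralized neural policies implemented in finite precision.

> **Corollary 3.4 (Limits of learning and representation).** Fix $\varepsilon\in(0,1/2)$ and one of the following guarantees:
>
> 1. expected cost at most $1-\varepsilon$ on all binary instances with the mismatch cost and $J^N=0$;
> 2. regret at most $(1-\varepsilon)\Delta$ on all binary instances;
> 3. regret at most $(1-\varepsilon)\Delta'$ on all binary instances with the discrete metric.
>
> If controllers of size polynomial in the instance achieve this guarantee, then PSPACE = MA. If a randomized polynomial-time algorithm finds them with probability at least $2/3$, then PSPACE = BPP.

The first conclusion allows unlimited training time and full knowledge of the model.

**Other noise models.** A continuum with independent individual noise evolves deterministically, and its optimum is a linear program of polynomial size in $(\lambda_t)$ and the terminal coupling. Local sharing of noise already makes the problem hard.

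> **Proposition 3.5 (Local noise).** Under local noise, with two actions, zero stage costs, and $g_T\in\{0,1\}$, it is PSPACE-hard to distinguish $J^N=0$ from $J\ge1/(12N^2)$.

Section 4 gives the construction. The proofs are in Appendices A–C.

## 4 A fleet that verifies a proof

The construction has two kinds of agents. A *prover* starts from the claim that $\Phi$ is true and reduces it to a claim about one bit of an encoding of the past noise. A *recorder* computes one such bit and occupies the target representing the wrong answer. A prover with a wrong claim therefore collides with a recorder.

**Programs as dynamics.** We describe an agent by a program with a finite register. The program follows a fixed schedule of two kinds of instructions. To *receive* a string, it reads its own action bits and ignores the noise. To *draw* a string, it reads noise bits and ignores its actions. Each bit takes one time step. After each instruction the register is updated by a polynomial-time computable map.

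If the schedule has polynomial length and the register and strings have $O(\log n)$ bits, the transition tables can be written out in time polynomial in $n$. All agents follow the same schedule, so they draw the same strings.

**Formulas and fields.** Let $\Phi=Q_1x_1\cdots Q_nx_n\,\phi$, where $\phi$ is in conjunctive normal form and each variable occurs at most three times. Deciding such formulas is PSPACE-complete. Indeed, in a general quantified CNF [20], replace the occurrences of each $x$ by new innermost existential variables $y_1,\dots,y_r$, and add the implications $x\to y_1\to\dots\to y_r\to x$. We add unused variables so that $n$ exceeds a sufficiently large absolute constant.

Put $\kappa=\lceil\log_2n\rceil$. Let $\mathbb F_0$ be the smallest field of characteristic two with at least $\kappa^2$ elements, and let $\mathbb F$ be its smallest extension with at least $n^3$ elements. Fix a basis $\mathcal E$ of $\mathbb F$ over $\mathbb F_0$. The trace $\operatorname{Tr}\colon\mathbb F\to\mathbb F_0$ is $\mathbb F_0$-linear and onto. Choose
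$$
H\subset\mathbb F_0\ \text{ with }\ |H|=\lceil\sqrt\kappa\rceil,\qquad m=\lceil 3\kappa/\log_2|H|\rceil,\qquad X=\mathbb F_0^m .
$$
Then $|H|^m\ge n^3$ and $m=O(\kappa/\log\kappa)$. Elements of $\mathbb F$, elements of $X$, and univariate polynomials over $\mathbb F_0$ of degree below $2|H|$ all have $O(\log n)$ bits. Both fields can be constructed by exhaustive search.

**Arithmetization.** We follow [15]. Represent the literals $x_i$ and $\neg x_i$ by $x_i$ and $1-x_i$, a clause by $1-\prod(1-\text{literal})$, and $\phi$ by the product $\tilde\phi$ of its clauses. Writing $p|_b$ for $p$ with $x_i=b$, define
$$
\forall_i\,p=p|_0\,p|_1,\qquad \exists_i\,p=p|_0+p|_1-p|_0\,p|_1,\qquad \mathsf L_i\,p=(1-x_i)\,p|_0+x_i\,p|_1 .
$$
Let $O_1,\dots,O_R$ be the list
$$
Q_1,\mathsf L_1,\quad Q_2,\mathsf L_1,\mathsf L_2,\quad\dots,\quad Q_n,\mathsf L_1,\dots,\mathsf L_n ,
$$
so that $3n\le R=n(n+3)/2\le n^2$. Set $p_R=\tilde\phi$ and $p_{\ell-1}=O_\ell\,p_\ell$.

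The operators $\mathsf L_i$ preserve values at Boolean points, so $p_0$ is the truth value of $\Phi$. Each quantifier acts on a multilinear polynomial, so every $p_\ell$ has degree at most three in each variable.

**Lookups.** The program below draws challenges for the variables, and $r_i$ denotes the latest challenge for $x_i$. The register is too small to hold $r=(r_1,\dots,r_n)$. When it needs an earlier challenge $\rho$, it performs a *lookup*: it receives $\hat\rho\in\mathbb F$, then draws $\alpha\in\mathbb F$, adds $\alpha\hat\rho$ to a checksum $h$, and uses $\hat\rho$ in place of $\rho$.

> **Algorithm 1: one run of the prover with label $y\in X$.**
> A failed check raises a flag, and the program continues. Initially $v=1$ and $h=0$.
>
> *Phase 1: reduce $\Phi$ to a checksum.*
>
> 1. For $\ell=1,\dots,R$, where $O_\ell$ acts on $x_i$:
>    - Receive a univariate polynomial $q$ over $\mathbb F$ of degree at most three.
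>    - Check that $v$ equals $q(0)q(1)$, $\ q(0)+q(1)-q(0)q(1)$, or $(1-r_i)q(0)+r_iq(1)$, according as $O_\ell$ is $\forall_i$, $\exists_i$, or $\mathsf L_i$. In the last case, obtain $r_i$ by a lookup.
>    - Draw a new challenge $r_i\in\mathbb F$ and set $v\leftarrow q(r_i)$.
> 2. Evaluate $\tilde\phi(r)$ with two running products and one lookup per literal. Check that the result is $v$.
>
> *Phase 2: reduce the checksum to one evaluation.*
>
> 3. Draw $\beta\in\mathbb F$ and set $c\leftarrow\operatorname{Tr}(\beta h)$.
> 4. For $i=1,\dots,m$:
>    - Receive a univariate polynomial $q$ over $\mathbb F_0$ of degree below $2|H|$.
>    - Check that $\sum_{b\in H}q(b)=c$.
>    - Draw $\omega_i\in\mathbb F_0$ and set $c\leftarrow q(y_i+\omega_i)$.
>
> *Phase 3: choose a target.*
>
> 5. Draw $\theta\in\mathbb F_0$. Output $\bot$ if the flag is raised, and $(y+\omega,\langle\theta,c\rangle)$ otherwise.

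Here $\langle\cdot,\cdot\rangle$ is the dot product modulo two in a fixed binary basis of $\mathbb F_0$.

**Recorders.** There are $\Lambda\le R+3n\le2R$ lookups. Let $\rho_\iota$ be the true value of lookup $\iota$, and $\alpha_\iota$ its multiplier. Which challenge $\rho_\iota$ refers to depends only on $\Phi$. The correct checksum is $h^*=\sum_\iota\alpha_\iota\rho_\iota$.

Write $\rho_\iota=\sum_{e\in\mathcal E}\rho_{\iota,e}\,e$ with $\rho_{\iota,e}\in\mathbb F_0$. Since $\Lambda|\mathcal E|\le 6n^2\kappa\le n^3$, we can assign the pairs $(\iota,e)$ to distinct points of $H^m$. Let $\chi_{\iota,e}$ be the Lagrange polynomial of the assigned point. It has degree below $|H|$ in each variable, equals one at that point, and vanishes elsewhere on $H^m$. Define
$$
G=\Big(\sum_{\iota,e}\operatorname{Tr}(\beta\alpha_\iota e)\,\chi_{\iota,e}\Big)\Big(\sum_{\iota,e}\rho_{\iota,e}\,\chi_{\iota,e}\Big).
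$$
This polynomial over $\mathbb F_0$ depends only on the noise and has degree below $2|H|$ in each variable. Moreover,
$$
\sum_{x\in H^m}G(x)=\sum_{\iota,e}\operatorname{Tr}(\beta\alpha_\iota e)\,\rho_{\iota,e}=\operatorname{Tr}(\beta h^*). \tag{2}
$$

The recorder with label $y\in X$ ignores its actions and maintains
$$
P_1=\sum_{\iota,e}\chi_{\iota,e}(y)\,\alpha_\iota e\in\mathbb F,\qquad P_2=\sum_{\iota,e}\chi_{\iota,e}(y)\,\rho_{\iota,e}\in\mathbb F_0 .
$$
It updates $P_1$ when a multiplier is drawn. When a challenge is drawn, it adds to $P_2$ the terms of all lookups that will refer to that challenge. Once $\beta$ is drawn, it knows $G(y)=\operatorname{Tr}(\beta P_1)P_2$. Its register therefore has $O(\log n)$ bits. Finally, it outputs
$$
(y,\,1-C(y)),\qquad\text{where }C(x)=\langle\theta,G(x)\rangle .
$$

Let $Z_0=X\times\{0,1\}$, and call the elements $(x,C(x))$ *marked*. Exactly half of $Z_0$ is marked, and a recorder never outputs a marked element. The output $\bot$ is unmarked.

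**The fleet.** The instance $\mathcal I_k(\Phi)$ consists of $k$ consecutive runs with fresh noise. It has one agent for each tuple in
$$
\big(X\times\{\text{prover},\text{recorder}\}\big)^k .
$$
In run $i$, an agent uses the label and role in its $i$-th coordinate, replaces this coordinate by its output, and clears its working register. The targets are the elements of $Z_0^k$, and the cost is the mismatch cost. This is a binary instance with $N_0=(2|X|)^k$ agents, constructible in time $n^{O(k)}$.

## 5 Conclusion and limitations

Under global noise, decoupled dynamics and a convex population objective do not make coordination tractable, even approximately. Unless PSPACE = BPP, SALT with exact single-agent values has the best worst-case regret constant among polynomial-time methods, on both scales $\Delta$ and $\Delta'$.

These are worst-case results, and better policies may be easy to find on particular instances, including the benchmarks of [1]. Our constant gaps use perfectly shared noise, many targets, and designed dynamics. The quantities $V$ and $\Delta'$ can vanish on steps whose noise does not affect the single-agent values, and our reduction exploits this. Stronger regularity assumptions on the dynamics may allow better guarantees. We leave open whether the continuum problem under local noise can be solved in polynomial time to every fixed accuracy.

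## A Preliminary lemmata

A *strategy* for one agent chooses each action from the initial state, the earlier noise, and a private random seed. The initial state and seed are jointly independent of the noise. We first represent a population control by one such agent.

**Lemma A.1 (Tagged agent).** *For every population control under global or local noise, there are a strategy with $s_0\sim\mu_0$ and a random target $\zeta$ with the following properties. Conditionally on the entire noise, $\zeta$ has law $\nu$. The expected cost of the control is*
$$
\mathbb E\Big[\sum_{t<T}g_t(s_t,a_t,w_t)+g_T(s_T,\zeta)\Big],
$$
*where $w_t$ is the draw that applies to $(s_t,a_t)$.*

*Proof.* Use the seed to sample $a_t$ from $\lambda_t(\cdot\mid s_t)$. Conditionally on the entire noise, induction gives $(s_t,a_t)\sim\lambda_t$ and $s_T\sim\mu_T$. Given $s_T$, sample $\zeta$ from an optimal coupling of $\mu_T$ and $\nu$. ∎

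Next, we analyze one run of the construction.

**Lemma A.2 (One run).**

*(a) If $\Phi$ is true, the provers have deterministic strategies under which the map from label and role to output is a bijection onto $Z_0$, for every noise realization.*

*(b) If $\Phi$ is false, a prover with any label and any strategy outputs a marked element with probability at most $2/3$.*

*Proof.* Each round has a *correct polynomial* $q^*$, determined by the label and the earlier noise. In round $\ell$ of Phase 1, it is the restriction of $p_\ell$ to $x_i$, with the other variables set to their latest challenges (zero if none has been drawn). In round $i$ of Phase 2, it is
$$
q^*(x)=\sum_{b\in H^{m-i}}G(y_1+\omega_1,\dots,y_{i-1}+\omega_{i-1},\,x,\,b).
$$
In Phase 1, the expression in the check, evaluated at $q^*$ with the true $r_i$, equals $p_{\ell-1}(r)$. In Phase 2, $\sum_{b\in H}q^*(b)$ equals the value of the preceding correct polynomial at $y_{i-1}+\omega_{i-1}$. For $i=1$ it equals $\operatorname{Tr}(\beta h^*)$, by (2).

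(a) Supply the correct polynomials and answer all lookups truthfully. Since $p_0=1$, every check passes, $h=h^*$, and finally $c=G(y+\omega)$. As $y\mapsto y+\omega$ permutes $X$, the provers output each marked element once. The recorders output each unmarked element of $Z_0$ once.

(b) Call the following events *accidents*.

1. At a lookup $\iota$, we have $\hat\rho_\iota\ne\rho_\iota$ and $\sum_{\iota'\le\iota}\alpha_{\iota'}(\hat\rho_{\iota'}-\rho_{\iota'})=0$.
2. In a round of Phase 1, $q\ne q^*$, but they agree at the new challenge.
3. We have $h\ne h^*$ but $\operatorname{Tr}(\beta h)=\operatorname{Tr}(\beta h^*)$.
4. In round $i$ of Phase 2, $q\ne q^*$, but they agree at $y_i+\omega_i$.

In each case, a fresh uniform element is drawn after all other quantities are fixed. The conditional probabilities are therefore at most $1/|\mathbb F|$, $3/|\mathbb F|$, $1/|\mathbb F_0|$, and $2|H|/|\mathbb F_0|$, respectively. The probability of any accident is at most
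$$
\frac{\Lambda+3R}{|\mathbb F|}+\frac{1+2m|H|}{|\mathbb F_0|}\le\frac5n+O(\kappa^{-1/2})\le\frac13 .
$$

Suppose that no accident occurs and no check fails. We show that the final $c$ differs from $G(y+\omega)$.

First, some lookup is false. Assume otherwise. Initially $v=1\ne p_0$. If $v\ne p_{\ell-1}(r)$ before round $\ell$, passing the check forces $q\ne q^*$. With no accident of type 2, we get $v\ne p_\ell(r)$ after the round. Hence the check in Step 2 fails, a contradiction.

Consider the last false lookup. With no accident of type 1, the checksum error is nonzero after it, and later lookups leave this error unchanged. Thus $h\ne h^*$. With no accident of type 3, Phase 2 starts with $c\ne\operatorname{Tr}(\beta h^*)$. In each round of Phase 2, an incorrect $c$ and a passed check force $q\ne q^*$. With no accident of type 4, the new $c$ is again incorrect. Finally, $c\ne G(y+\omega)$.

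In this case $\langle\theta,c\rangle=C(y+\omega)$ has conditional probability $1/2$. A failed check gives the unmarked output $\bot$. The probability of a marked output is thus at most $\frac13+\frac23\cdot\frac12=\frac23$. ∎

Repetition concentrates the fleet on a small fraction of the targets.

**Lemma A.3 (Amplification).** *Let $\Phi$ be false. Choose an agent of $\mathcal I_k(\Phi)$ uniformly, let it use any strategy, and let $o$ be its final tuple. Let $o'$ be any random variable that is uniform on $Z_0^k$ conditionally on the noise. Then $\mathbb P(o=o')\le e^{-k/72}$.*

*Proof.* Let $\#(o)$ count the coordinates of $o$ that are marked in their respective runs. Condition on the initial state, the seed, and the noise before run $i$. Coordinate $i$ is marked with probability at most $2/3$ for a prover, by Lemma A.2(b), and with probability zero for a recorder. Its factor in $(3/2)^{\#(o)}$ thus has conditional expectation at most $4/3$ or $1$, respectively. Iterating over the runs and averaging over the independent uniform roles gives
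$$
\mathbb E\,(3/2)^{\#(o)}\le(7/6)^k .
$$
Half of $Z_0$ is marked in each run, so $\mathbb E\,(2/3)^{\#(o')}=(5/6)^k$. Since
$$
\mathbf 1\{o=o'\}\le(3/2)^{\#(o)/2}\,(2/3)^{\#(o')/2},
$$
the Cauchy–Schwarz inequality gives $\mathbb P(o=o')\le(35/36)^{k/2}\le e^{-k/72}$. ∎

Finally, we recall the classical greedy construction of linear covering codes [21]. Let $I(\eta)=2\eta^2+O(\eta^4)$ be the relative entropy of $\mathrm{Bernoulli}(\frac12-\eta)$ with respect to $\mathrm{Bernoulli}(\frac12)$.

**Lemma A.4 (Covering codes).** *Let $0<\eta<\frac12$, and let $\tau$ and $(\frac12-\eta)\tau$ be positive integers. In time $2^{O(\tau)}$ one can find a linear code $\mathcal C\subseteq\{0,1\}^\tau$ such that every word is within Hamming distance $(\frac12-\eta)\tau$ of $\mathcal C$, and*
$$
\ln|\mathcal C|\le\tau I(\eta)+\ln\big(2\tau(\tau+1)\big).
$$

*Proof.* By the standard binomial estimate, a ball of this radius has density $p\ge e^{-\tau I(\eta)}/(\tau+1)$. Start with $\mathcal C=\{0\}$. If $E$ is the uncovered set, adding a generator $x$ leaves $E\cap(E+x)$ uncovered. Averaged over $x$, its density is the square of the density of $E$. Choose the best $x$ at each step. After $i$ steps, the uncovered density is at most $(1-p)^{2^i}$. For the least $i$ with $2^i\ge\tau/p$, this is below $2^{-\tau}$, so no word is uncovered. Moreover, $|\mathcal C|\le2^i\le2\tau/p$. ∎

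## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Use $\mathcal I_k(\Phi)$ with $k=\lceil72\ln(1/\varepsilon)\rceil$. If $\Phi$ is true, apply the strategies of Lemma A.2(a) in every run. The map from initial to final tuples is a product of bijections. Every target is filled, so $J^N=0$.

If $\Phi$ is false, Lemma A.1 expresses the cost of any population control as $\mathbb P(s_T\ne\zeta)$. By Lemma A.3, this is at least $1-\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

Let $\mathcal B$ have initial states $\bar s^1,\dots,\bar s^M$, targets $z^1,\dots,z^M$, and single-agent values $j_t$. Compute $c_{uu'}=j_0(\bar s^u,z^{u'})$. Take $\mathcal I=\mathcal I_k(\Phi)$ with $k=\lceil72\ln(2/\varepsilon)\rceil$, and let $T_0$ be its horizon.

**Step 1: Construct the instance.** A state is a triple $(o,u,s)$, where $o$ is a state of $\mathcal I$, $u\in[M]$, and $s$ is a state of $\mathcal B$. One agent starts at $(o,u,\bar s^u)$ for each initial state $o$ of $\mathcal I$ and each $u$.

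During each of the first $T_0$ steps, $o$ evolves as in $\mathcal I$, the coordinate $s$ is set to $\bar s^u$, and no cost is paid. Afterwards $o$ is frozen, while $s$ follows the dynamics and pays the stage costs of $\mathcal B$. Duplicate actions and noise values of probability zero make the alphabets of the two parts agree.

The targets are the pairs $(o',u')\in Z_0^k\times[M]$. The terminal cost is
$$
g'\big((o,u,s),(o',u')\big)=\begin{cases}g_T(s,z^{u'}),&o=o',\\[2pt] g_T(s,z^1)+c_{uu'}-c_{u1},&o\ne o'.\end{cases}
$$

**Step 2: Identify the single-agent values.** At time $T_0+t$, the new cost-to-go is $j_t(s,z^{u'})$ if $o=o'$, and $j_t(s,z^1)+c_{uu'}-c_{u1}$ otherwise. Hence these steps have the same $\sigma_t$ as $\mathcal B$.

For $t=0$ and $s=\bar s^u$, both expressions equal $c_{uu'}$. The cost-to-go before time $T_0$ is therefore $c_{uu'}$, and the first $T_0$ steps contribute nothing to $V$. The initial transport problem involves only the indices $u,u'$, so $U$ is also unchanged.

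**Step 3: The true case.** Use the strategies of Lemma A.2(a) until time $T_0$. Each $o\in Z_0^k$ then holds exactly one agent of each index $u$. Let each such group follow an optimal policy for $\mathcal B$, and match it to the targets with first coordinate $o$. The expected cost is at most $J^M(\mathcal B)$.

**Step 4: The false case.** Apply Lemma A.1 to any population control. Write $(o,u,s)$ for the final state, $(o',u')$ for the target, and $\Sigma$ for the total stage cost.

Changing the target changes the cost of any single-agent policy in $\mathcal B$ by at most $\operatorname{osc}(g_T)$. Hence $|c_{uu'}-c_{u1}|\le\operatorname{osc}(g_T)$, and the two expressions defining $g'$ differ by at most $2\operatorname{osc}(g_T)$. The cost of the control is therefore at least
$$
\mathbb E\big[\Sigma+g_T(s,z^1)-c_{u1}\big]+\mathbb E\,c_{uu'}-2\operatorname{osc}(g_T)\,\mathbb P(o=o').
$$
The first term is nonnegative, because after time $T_0$ the agent follows a strategy in $\mathcal B$ from $\bar s^u$. The second is at least $U$, because $u$ and $u'$ are both uniform. Lemma A.3, with $u$ included in the seed, gives $\mathbb P(o=o')\le\varepsilon/2$. ∎

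### B.3 Proof of Theorem 3.3

**Part I.** We use martingale penalties as in [22]. Fix a population control and apply Lemma A.1. Let $\bar g_t(s,a)=\mathbb E_w\,g_t(s,a,w)$, and for each fixed $z\in Z$ put
$$
Y_t(z)=\mathbb E_w\,j_{t+1}(f_t(s_t,a_t,w),z)-j_{t+1}(s_{t+1},z).
$$
Summing the Bellman inequalities gives, on every trajectory and for all $z$,
$$
\sum_{t<T}\bar g_t(s_t,a_t)+g_T(s_T,z)\ \ge\ j_0(s_0,z)-\sum_{t<T}Y_t(z).
$$
Substitute $z=\zeta$ and take expectations. The law of $(s_0,\zeta)$ couples $\mu_0$ and $\nu$, so the cost of the control is at least $U-\mathbb E\max_z\sum_tY_t(z)$.

Given the initial state, the seed, and the earlier noise, $Y_t(z)$ has mean zero and lies in an interval of length $2\sigma_t$. Hoeffding's lemma gives $\mathbb E\exp\big(b\sum_tY_t(z)\big)\le e^{b^2V/2}$ for $b>0$. Since $|Z|\le N$, Jensen's inequality yields
$$
\mathbb E\max_z\sum_tY_t(z)\le\inf_{b>0}\Big(\frac{\ln N}{b}+\frac{bV}{2}\Big)=\Delta .
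$$
The regret bound follows from (1).

**Part II.** For a linear code $\mathcal C\subseteq\{0,1\}^\tau$, define a binary instance $\mathcal B(\mathcal C)$ with state space $\{0,1\}^\tau$ and horizon $\tau$. The initial states and the targets are the $M=|\mathcal C|$ codewords. Actions have no effect, step $t$ adds $w_t$ to coordinate $t+1$ modulo two, and the terminal cost is the Hamming distance. Then
$$
j_t(s,z)=\sum_{i\le t}\mathbf 1\{s_i\ne z_i\}+\frac{\tau-t}2,\qquad U=\frac\tau2,\qquad V=\frac\tau4,\qquad\operatorname{osc}(g_T)\le\tau .
$$
The fleet ends at $\mathcal C+w$, where $w$ is the noise word. If $c$ is a codeword nearest to $w$, matching $u+w$ to $u+c$ costs $\operatorname{dist}(w,\mathcal C)$ per agent.

*The bound $\Delta$.* Fix a rational $\eta\in(0,\frac12)$ with $I(\eta)\le(2+\varepsilon)\eta^2$. We apply Theorem 3.2 with accuracy $\varepsilon\eta$, which determines $N_0$. Choose $\tau=O(\log n)$ such that $(\frac12-\eta)\tau$ is an integer and
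$$
\ln N_0+\ln\big(2\tau(\tau+1)\big)\le\varepsilon\eta^2\tau .
$$
Take $\mathcal C$ from Lemma A.4. The instance $\mathcal B(\mathcal C)$ has polynomial size and satisfies $J^M\le U-\eta\tau$. Theorem 3.2 produces an instance with
$$
J^N\le U-\eta\tau\ \text{ if $\Phi$ is true},\qquad J\ge U-\varepsilon\eta\tau\ \text{ if $\Phi$ is false}. \tag{3}
$$
For this instance, $\ln N=\ln N_0+\ln M\le2(1+\varepsilon)\eta^2\tau$, so $\Delta\le\sqrt{1+\varepsilon}\,\eta\tau$. Part I applied to $\mathcal B(\mathcal C)$ gives $\eta\tau\le\sqrt{2V\ln M}\le\Delta$. Thus $(1-\varepsilon)\Delta\le\eta\tau\le\Delta$, and (3) proves the claim.

*The bound $\Delta'$.* Take $\tau=1$ and $\mathcal C=\{0,1\}$, a global-noise version of [1, Example D.6]. Here $J^M=0$ and $U=1/2$. Theorem 3.2 with accuracy $\varepsilon/2$ gives $J^N=0$ in the true case and $J\ge(1-\varepsilon)/2$ in the false case.

The resulting instance has terminal costs in $\{0,1\}$, and its cost-to-go is identically $1/2$ before its final time $T$. For the discrete metric, $L_t=0$ for $t<T$, $L_T=1$, and $D_{T-1}=1/2$. Hence $\Delta'=1/2$, as required. ∎

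### B.4 Proof of Corollary 3.4

For guarantee 1, apply Theorem 3.1 with accuracy $\varepsilon/2$. If $\Phi$ is true, the promised controller has cost at most $1-\varepsilon$. If $\Phi$ is false, every controller has cost at least $1-\varepsilon/2$.

For guarantee 2, apply the reduction of Theorem 3.3 with accuracy $\varepsilon/4$. The corresponding bounds are $U-\frac34\varepsilon\Delta$ and $U-\frac14\varepsilon\Delta$. The same holds with $\Delta'$ for guarantee 3.

In each case, the two bounds differ by at least a fixed positive fraction of the cost range. For guarantee 2, this is because costs lie in $[0,\tau]$ and $\Delta\ge\eta\tau$. One rollout of a polynomial-size controller, including the terminal assignment, takes polynomial time. By Hoeffding's inequality, a constant number of independent rollouts distinguishes the cases with error at most $1/100$.

The controller is therefore an MA certificate for $\Phi$. If it can be found in randomized polynomial time, the same test, repeated a constant number of times, decides $\Phi$ in BPP. Both classes are contained in PSPACE. ∎

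## C Hardness under local noise

We prove Proposition 3.5 using Phase 1 of Algorithm 1, with random inspections in place of the checksum. Let $B=R\log_2|\mathbb F|$ be the number of challenge bits. There are $N=2B$ agents: one prover, $B$ *tokens* at distinct states, and $B-1$ agents at an absorbing *idle* state. The targets are the pairs $(i,b)\in[B]\times\{0,1\}$. For each target there is an absorbing state that *requests* it, and $\bot$ is also absorbing.

The terminal cost is zero from the idle state to any target, and from a requesting state to the requested target. It is one otherwise.

**Dynamics.** Token $i$ waits until challenge bit $i$ is due. At that time, action $1$ sends it to $\bot$. Action $0$ sends it to the state requesting $(i,1-b_i)$, where $b_i$ is the fair local draw of this state-action pair. The bits $b_i$ form the challenges.

Whenever the prover needs a bit $b_i$, for a new challenge or for a lookup, it announces a value $b$ through its action. This happens after $b_i$ has been drawn. With probability $\eta=1/(12B)$, the prover's local draw then diverts it to the state requesting $(i,b)$. Otherwise it continues with the announced value. There are at most $(R+\Lambda)\log_2|\mathbb F|\le3B$ announcements. A prover that completes Phase 1 becomes idle if all checks passed, and moves to $\bot$ otherwise.

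**The true case.** Let the tokens use action $0$, and let the prover supply correct polynomials and true announcements. No agent reaches $\bot$, and all requests are distinct. Idle agents take the remaining targets, so $J^N=0$.

**The false case.** Fix a population control, and rescale so that each agent and each target has unit mass. Call prover mass *caught* if it ends at $\bot$ or is diverted on a false announcement. Token $i$ and the mass diverted on a false announcement of $b_i$ can have zero cost only at $(i,1-b_i)$. This target has unit mass, as does the token. Hence $N$ times the terminal cost is at least the caught mass.

The expected caught mass is the probability that the tagged agent of Lemma A.1, conditioned to be the prover, is caught. This agent is diverted with probability at most $3B\eta=1/4$. As in Lemma A.2, completing Phase 1 with only true announcements and no failed check requires an accident of type 2. This has probability at most $3R/|\mathbb F|\le1/4$.

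With probability at least $1/2$, the agent therefore either makes a false announcement or reaches $\bot$ without one. Its first false announcement is followed by diversion with conditional probability $\eta$. It is thus caught with probability at least $\eta/2$, and
$$
J\ge\frac{\eta}{2N}=\frac1{12N^2}. \qquad ∎
$$
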